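# SPECTRAL STABILITY OF RELAXATION TRAINS IN THE FITZHUGH MODEL WITH CROSS-DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the model $\varepsilon P_t=P-P^3-Q+DQ_{xx}$, $Q_t=k_1P-Q-k_2$, Berezovskaya, Camacho, Wirkus and Karev concluded that spike-like waves must travel faster than $C_*=\sqrt{Dk_1/\varepsilon}$. We ask how far this bound can be improved for periodic waves that are also required to be stable. For oscillatory kinetics and small $\varepsilon$ there is a relaxation train of every speed $C>C_*$. We analyze its spectrum uniformly in $C$.

For $k_2=0$ and sufficiently small $\varepsilon$ there are three regimes. If $2/3<k_1<1$, all these trains are spectrally stable, so the bound cannot be improved. If $k_1>4/3$, all of them are unstable. If $1<k_1<4/3$, the stable speeds are asymptotically those with $1<C^2/C_*^2<1+b_*\sqrt\varepsilon$, where $b_*$ is explicit. The first two statements extend to explicit open sets of $(k_1,k_2)$.

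AMS classification scheme numbers: 35B35, 35C07, 34C26, 92C20

## 1. Introduction

A nerve membrane under a steady current can fire periodically. In the model of FitzHugh (1961) such firing is a relaxation oscillation, in which slow phases of recovery alternate with rapid jumps of the potential. Along an axon it appears as a periodic traveling wave, or *train*. A train can carry a signal only if small disturbances do not destroy it.

Much is known when the potential spreads by ordinary diffusion. Jones (1984) and Yanagida (1985) proved that the fast impulse is stable. Maginu (1981) studied the stability of trains of long period, and Eszter (1999) that of trains which jump away from the folds of the cubic nullcline. The work closest to ours is that of Avery, Carter, de Rijk and Scheel (2026) on trains which jump at the folds. They showed that the passage through the folds governs the spectrum near the origin and makes these trains stable to long waves.

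Berezovskaya et al. (2005) replaced diffusion by a cross-diffusion term:

$$\varepsilon P_t=P-P^3-Q+DQ_{xx},\qquad Q_t=k_1P-Q-k_2. \tag{1}$$

Here $\varepsilon,k_1,D>0$. The traveling waves of (1) obey a planar system whose type changes at the speed $C_*=\sqrt{Dk_1/\varepsilon}$. The authors described the bifurcations of this system near $(k_1,k_2,\varepsilon)=(1,0,1)$. They concluded that spikes and spike-like oscillations require $C>C_*$, and did not consider stability. For related cross-diffusion models there are simulations (Tsyganov and Biktashev (2014)) and exact fronts (Aldurayhim and Biktashev (2020)). We know of no published stability theorem for the fast trains of (1).

In this work we study these trains for small $\varepsilon$. We treat all speeds above $C_*$, however close to it, and perturbations of all wavelengths. For one open set of kinetics, stability adds no restriction to $C>C_*$. For another, it excludes every speed. In an intermediate range it imposes an *upper* bound on the speed, just above $C_*$.

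Section 2 recalls the relaxation cycle of the local model. Section 3 states the results, and Section 4 discusses them. The proofs are in the Appendix.

## 2. The relaxation cycle of the local membrane model

Without the spatial term, the slow motion takes place on the curve $Q=P-P^3$. On this curve

$$Q_t=g(P),\qquad g(p)=p^3+(k_1-1)p-k_2 .$$

The folds lie at $P=\pm p_0$, where $p_0=1/\sqrt3$. Throughout the paper $k_1,k_2$ are fixed and

$$3\sqrt3\,|k_2|<3k_1-2. \tag{2}$$

Equivalently, the two numbers

$$g_\pm=\pm g(\pm p_0)=\frac{3k_1-2}{3\sqrt3}\mp k_2$$

are positive, so that all singular points lie on the middle branch.

Let $\Gamma$ be the closed curve made of the two outer arcs $p_0\le |P|\le 2p_0$ and the horizontal jumps from $\pm p_0$ to $\mp2p_0$. We use the following classical theorem (Mishchenko and Rozov (1980), Krupa and Szmolyan (2001)). *Under (2) and for small $\varepsilon$, the local model has a unique limit cycle in a small fixed neighborhood of $\Gamma$, and this cycle tends to $\Gamma$ as $\varepsilon\to0$.* This holds locally uniformly in the coefficients, since the trapping annuli around $\Gamma$ survive small changes of them.

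We attach the following constants to $\Gamma$:

$$N_\pm=\frac{\sqrt3\,k_1}{g_\pm},\quad H_\pm=\frac{N_\pm}{k_1(N_\pm-1)},\quad h_\pm=(\sqrt3\,g_\pm)^{1/3},\quad I=\int_{p_0\le|p|\le2p_0}\frac{dp}{|g(p)|}.$$

The number $N_\pm-1=|g(\mp2p_0)|/g_\pm>0$ is the ratio of the values of $|Q_t|$ just after and just before a jump.

Let $-z=-2.3381\ldots$ be the first zero of the Airy function. Let $X$ be a random variable with density $\mathrm{Ai}(x-z)^2/\mathrm{Ai}'(-z)^2$ on $x>0$, and put $R(\Omega)=\mathbb E\,e^{-\Omega X}$. Finally, set

$$A=H_++H_--I,\qquad B=\frac{2z^2}{45}\sum_\pm\frac{N_\pm(N_\pm-6)}{h_\pm^2(N_\pm-1)^2}. \tag{3}$$

## 3. Fast trains of the cross-diffusion model

### 3.1. *The wave system and its linearization*

For $C>C_*$ put

$$\eta=t+x/C,\qquad \beta=Dk_1/C^2,\qquad \delta=\varepsilon-\beta .$$

Both $\beta$ and $\delta$ lie in $(0,\varepsilon)$. With $Y=Q-\beta(Q+k_2)/k_1$, a solution of (1) that depends only on $\eta$ satisfies

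$$\delta P'=(1-\beta)P-P^3-Y,\qquad Y'=(k_1-\beta)P-Y-k_2. \tag{4}$$

After a rescaling of $P$ and $Y$, this is the local model with slightly changed $k_1,k_2$ and with small parameter $\delta/(1-\beta)$. So for small $\varepsilon$ and every $C>C_*$ it has a cycle near $\Gamma$, of some period $T$. We call the corresponding wave the *relaxation train* of speed $C$.

As usual for periodic waves (Gardner (1993)), $\lambda$ belongs to the *spectrum* if the linearization of (1) has a nonzero solution of the form $e^{\lambda t}$ times a bounded function of $\eta$. The train is *stable* if $0$ is the only point of the spectrum with $\operatorname{Re}\lambda\ge0$. It is *unstable* if the spectrum contains a point with $\operatorname{Re}\lambda>0$.

Write the perturbation as $e^{-\lambda x/C}(p(\eta),k_1w(\eta))$. The second equation of (1) gives $w'=p-w$, whence

$$(\partial_\eta-\lambda)^2w=p'-(1+2\lambda)p+(1+\lambda)^2w.$$

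The linearization therefore becomes

$$\delta p'=(a-\theta)p-Kw,\qquad w'=p-w, \tag{5}$$

where

$$a(\eta)=1-\beta-3P(\eta)^2,\qquad \theta=2\beta\lambda,\qquad K=k_1-\beta(1+\lambda)^2 .$$

Let $\mathcal M$ be the monodromy matrix of (5). Then $\lambda$ is in the spectrum exactly when $e^{-\lambda T}\mathcal M$ has an eigenvalue of modulus one. We denote the spectral radius of $e^{-\lambda T}\mathcal M$ by $r(\lambda)$.

### 3.2. *Stable and unstable trains*

In each theorem (2) is assumed, and $\varepsilon_0$ is independent of $C$ and $D$.

**Theorem 1.** *Let $k_1<1$ and $6\sqrt3|k_2|<4-3k_1$. There is $\varepsilon_0>0$ such that for $\varepsilon<\varepsilon_0$ the relaxation train is stable for every $C>C_*$.*

*Remark.* The hypotheses hold whenever (2) holds and the local model has three singular points. Indeed, in that case $2/3<k_1<1$ and $6\sqrt3|k_2|<4(1-k_1)^{3/2}<1$. So Theorem 1 covers the relaxation cycles that are "large" in the terminology of Berezovskaya et al.

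**Theorem 2.** *Let $6\sqrt3|k_2|<3k_1-4$. There is $\varepsilon_0>0$ such that for $\varepsilon<\varepsilon_0$ the relaxation train is unstable for every $C>C_*$.*

**Theorem 3.** *Let $k_2=0$ and $1<k_1<4/3$. Then the constants*

$$A=\frac{9}{3k_1+1}-\frac1{k_1-1}\ln\frac{12k_1-8}{3k_1+1},\qquad B=\frac{3z^2k_1(4-3k_1)}{5(3k_1+1)^2(k_1-2/3)^{2/3}}$$

*are positive. Put $b_*=(4B/A)^{3/2}$ and fix $0<b_1<b_*<b_2$. There is $\varepsilon_0>0$ such that for $\varepsilon<\varepsilon_0$ the relaxation train is*

(i) *stable if $1<C^2/C_*^2\le1+b_1\sqrt\varepsilon$;*

(ii) *unstable if $C^2/C_*^2\ge1+b_2\sqrt\varepsilon$.*

Away from the threshold, the sign of $A$ decides.

**Theorem 4.** *Let $A\ne0$ and $b_0>1$. There is $\varepsilon_0>0$ such that for $\varepsilon<\varepsilon_0$ and $C\ge b_0C_*$ the relaxation train is stable if $A<0$ and unstable if $A>0$.*

### 3.3. *The limiting multiplier*

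It suffices to study $\lambda=i\omega$ (Lemma A1). Two scalings of $\omega$ matter:

$$s=\beta\omega^2,\qquad v=2\beta\omega/\delta^{1/3}.$$

Their ratio $v^2/s=4\beta/\delta^{2/3}$ decreases from $\infty$ to $0$ as $C$ increases from $C_*$ to $\infty$. Define

$$F(s,\Omega)=e^{-sI}\prod_\pm\frac{N_\pm(1+s/k_1)\,R(\Omega/h_\pm)-1}{N_\pm-1}.$$

**Proposition 1.** *Fix $s_0>0$. As $\varepsilon\to0$, uniformly in $C>C_*$ and $s\le s_0$,*

$$r(i\omega)=|F(s,iv)|+o(1). \tag{6}$$

*Moreover, for $s+v^2$ below a fixed positive constant, and again uniformly in $C$,*

$$\ln r(i\omega)=(A+o(1))\,s-(B+o(1))\,v^2+O\big((s+v^2)^2\big). \tag{7}$$

**Proposition 2.** *There are $s_0,\varepsilon_0>0$ such that $r(i\omega)\le1/2$ whenever $\varepsilon<\varepsilon_0$, $C>C_*$ and $s\ge s_0$.*

## 4. Discussion and conclusion

### 4.1. *Two competing mechanisms*

Cross-diffusion reduces a phase difference between neighboring points during the slow motion, and increases it at the jumps. The constant $A$ is the balance of these effects. It can be obtained formally from the phase equations of Izhikevich (2000). For $k_2=0$ it changes sign at $k_1=1$, which is also where the three singular points merge.

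Near the threshold a second effect dominates. A jump responds to a perturbation with a delay whose rescaled distribution is that of $X$. The mean delay destabilizes the train and the spread of the delay stabilizes it. Since $(\mathbb EX)^2=5\operatorname{Var}X$, the spread wins exactly when $N_\pm-1>5$. For $k_2=0$ this means $k_1<4/3$.

### 4.2. *Conclusion*

In the domain of Theorem 1, stable trains fill the whole region $0<D<\varepsilon C^2/k_1$ of the $(C,D)$-plane, so the bounding parabola cannot be moved. In the domain of Theorem 2 the same region contains no stable relaxation train.

In the case of Theorem 3, stable relaxation trains occupy only a thin layer along the parabola. At a given speed, too *little* cross-diffusion then also destabilizes regular firing. FitzHugh's value $b=0.8$ corresponds to $k_1=5/4$, where $b_*\approx0.66$.

The stability proved here is spectral. We do not estimate $\varepsilon_0$ or treat the borderline parameter values, and the results do not cover the neighborhood of $\varepsilon=1$.

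## 5. Mathematical Appendix. Proofs of the theorems

### 5.1. *Outline*

We first reduce the problem to imaginary $\lambda$ and describe the cycle near a fold. We then expand $\operatorname{tr}\mathcal M$ as a sum over families of disjoint time intervals. The underlying measure is positive and has bounded mass, which gives Proposition 1. The same expansion and an energy estimate give Proposition 2. The theorems follow from an identity for $R$.

From Section 5.3 on, $o(1)$ refers to $\varepsilon\to0$, that is, to $\beta,\delta\to0$ with no relation between them. Constants $c>0$ and the constants in $O(\cdot)$ and $\lesssim$ are independent of $\beta,\delta,\omega$.

### 5.2. *Reduction to the imaginary axis*

**Lemma A1.** *If $r(i\omega)<1$ for all real $\omega\neq0$, the train is stable. If $r(i\omega)>1$ for some $\omega$, it is unstable.*

*Proof.* The perturbation $\tilde Q$ of $Q$ satisfies a wave equation with principal part $\partial_t^2-C_*^2\partial_x^2$. Write it as a first-order system for $\tilde Q$ and $\tilde Q_t\pm C_*\tilde Q_x$. For solutions $e^{\lambda t}Z(\eta)$ this gives

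$$Z'=-\lambda\Lambda Z+\mathcal B(\eta)Z.$$

Here $\mathcal B$ is bounded and independent of $\lambda$, and $\Lambda$ is diagonal with positive entries $1$ and $(1\mp C_*/C)^{-1}$. Hence $r$ is bounded on $\operatorname{Re}\lambda\ge0$ and tends to zero as $\operatorname{Re}\lambda\to\infty$.

The function $r$ is continuous. It is subharmonic, being the spectral radius of an analytic matrix function (Vesentini (1968)). In the first case, the Phragmén–Lindelöf principle and the strong maximum principle give $r<1$ for $\operatorname{Re}\lambda>0$. In the second case, $r=1$ somewhere on the ray $i\omega+(0,\infty)$. ∎

### 5.3. *Passage through a fold*

The folds of (4) lie at $\pm p_\beta$, where $p_\beta=\sqrt{(1-\beta)/3}$. Let $t_+$ and $t_+'$ be the moments of the jump from the right fold at which $P=p_\beta-\delta^{1/6}$ and $P=-2p_\beta+\delta^{1/6}$, respectively. Define $t_-,t_-'$ symmetrically. The circle $\mathbb R/T\mathbb Z$ splits into jump intervals and slow intervals,

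$$J_\pm=[t_\pm,t_\pm'],\qquad \Sigma_+=[t_-',t_+],\qquad \Sigma_-=[t_+',t_-].$$

On $\Sigma_\pm$ the cycle is $o(1)$-close to an outer arc of $\Gamma$, so $Y'=g(P)+o(1)$ is bounded away from zero. Thus the lengths of $\Sigma_\pm$ are bounded above and below, and $P$ varies by $o(1)$ on their subintervals of length $o(1)$. Put

$$G(\xi,\eta)=\exp\Big(\frac1\delta\int_\xi^\eta a\Big).$$

**Lemma A2.** *The following statements hold, as do those with $+$ and $-$ exchanged.*

(i) *$|J_+|=o(\delta^{2/3})$ and $\delta P'(t_+')\to0$. For $\xi,\eta\in J_+$ we have $\delta|P'(\xi)|\ge c\delta^{1/3}$ and $G(\xi,\eta)=(1+o(1))P'(\eta)/P'(\xi)$.*

(ii) *$a\le0$ outside $O(\delta^{2/3})$-neighborhoods of $t_\pm$, and $G(t_+',\eta)\le e^{-c(\eta-t_+')/\delta}$ for all $\eta\ge t_+'$.*

(iii) *For $\eta\in\Sigma_+$, let $\xi\in[t_-',\eta]$ be random with density proportional to $G(\xi,\eta)$. For each $L>0$, $\mathbb E\exp(L(\eta-\xi)/\delta^{2/3})$ is bounded uniformly in $\eta$. For $\eta=t_+$, the variable $h_+(t_+-\xi)/\delta^{2/3}$ tends to $X$ in total variation.*

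*Proof.* Put $u=P-p_\beta$ and $Y_\beta=2p_\beta^3$. Then

$$-\delta P'=u^2(P+2p_\beta)+Y-Y_\beta,\qquad a=-3u(P+p_\beta). \tag{8}$$

Along the right arc, $u$ cannot reach zero while $Y<Y_\beta$. Choose the origin of $\eta$ at the moment when $Y$ reaches $Y_\beta$. Before this moment $Y_\beta-Y\ge c|\eta|$. So for each $L$ there is $L'$ such that the level $u=L\delta^{1/3}$ cannot be crossed downward while $\eta\le-L'\delta^{2/3}$. Hence

$$a\le-2L\delta^{1/3}\quad\text{on }[t_-',-L'\delta^{2/3}]. \tag{9}$$

*The fold.* We use the classical Riccati scaling $U(\tau)=\delta^{-1/3}u(\delta^{2/3}\tau)$. For $\tau\le0$ we have $U\ge0$ and $U'\le-U^2+O(|\tau|)$. Thus $U$ is uniformly bounded on compact subsets of $(-\infty,0]$. Every subsequential limit is nonnegative there and solves

$$U'=-\sqrt3U^2-g_+\tau.$$

Write the limit as $\sqrt3U=\psi'/\psi$ with $\psi>0$. Then $\psi''=-h_+^3\tau\psi$. Since $\psi$ is nondecreasing, it is bounded as $\tau\to-\infty$, so it is a multiple of $\mathrm{Ai}(-h_+\tau)$. By continuous dependence, $U$ converges locally uniformly on $(-\infty,z/h_+)$. The limit tends to $-\infty$ at the right endpoint.

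*The jump.* Fix a large $L$. The level $U=-L$ is reached at $\tau=z/h_++O(1/L)+o(1)$, and there $Y-Y_\beta\ge c\delta^{2/3}$. As long as $Y\ge Y_\beta$, (8) bounds the remaining time until $t_+'$ by

$$\delta\int\frac{dP}{u^2(P+2p_\beta)}\lesssim\frac{\delta^{2/3}}L+\delta|\ln\delta| .$$

Since $Y'$ is bounded, $Y$ does stay above $Y_\beta$ when $L$ is large. Letting $L\to\infty$, we find that both $t_+$ and $t_+'$ equal $(z/h_++o(1))\delta^{2/3}$.

The bounds on $P'$ in (i) now follow from (8). The formula for $G$ follows by integrating

$$\frac{P''}{P'}=\frac a\delta-\frac{Y'}{\delta P'},$$

since the last term has absolute integral $O(\delta^{-1/3}|J_+|)=o(1)$.

The first assertion of (ii) holds because $a>0$ only where $|P|<p_\beta$. For the second, note that $T$ is bounded and that $a\le-1$ for a time at least $c$ after $t_+'$. The positive part of $a$ has integral $O(\delta^{2/3})$ over a period.

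*The delay.* Let $\eta_0=\min(\eta,-L'\delta^{2/3})$, so that $\eta-\eta_0=O(\delta^{2/3})$. By (9), the density of $\xi$ has logarithmic derivative at least $2L\delta^{-2/3}$ for $\xi\le\eta_0$. Conditionally on $\xi\le\eta_0$, the variable $\eta_0-\xi$ is therefore stochastically smaller than an exponential variable of that rate. This proves the moment bound.

Finally, $\delta^{-1/3}a\to-2\psi'/\psi$, so

$$G(\delta^{2/3}\tau,0)\to\mathrm{Ai}(-h_+\tau)^2/\mathrm{Ai}(0)^2\qquad(\tau<z/h_+).$$

The convergence is dominated. On the left we use (9). Near $t_+$ the function decreases, because $a>0$. So the rescaled densities converge in $L^1$. ∎

### 5.4. *A measure on time intervals*

An *arc* will now mean a time interval $(\xi,\eta)$, taken modulo $T$, of length $\ell=\eta-\xi>0$. On arcs we put the measure

$$d\mu=\delta^{-1}G(\xi,\eta)\,d\xi\,d\eta .$$

The arcs fall into four classes:

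- $\mathcal A_0$: arcs contained in $\Sigma_+$ or in $\Sigma_-$;
- $\mathcal A_\pm$: arcs that start in $\Sigma_\pm$ and continue beyond $t_\pm$;
- $\mathcal A_1$: arcs that start in $J_+\cup J_-$.

Any two arcs of $\mathcal A_+$ intersect, and so do any two arcs of $\mathcal A_-$.

**Lemma A3.**

(i) *For each $L$, $\int e^{L\ell/\delta^{2/3}}d\mu$ is bounded. Also $\mu(\mathcal A_1)\to0$.*

(ii) *On $\mathcal A_0$ the variable $\ell/\delta$ is tight. The image of $\mu|_{\mathcal A_0}$ under $(\xi,\eta)\mapsto P(\eta)$ tends weakly to $dp/|g(p)|$ on $p_0\le|p|\le2p_0$.*

(iii) *Uniformly for $\Omega$ in bounded subsets of $\mathbb C$, and uniformly on the imaginary axis,*

$$\int_{\mathcal A_\pm}e^{-\Omega\ell/\delta^{2/3}}d\mu=\frac{\sqrt3}{g_\pm}R(\Omega/h_\pm)+o(1).$$

*Proof.* The size of a jump tends to $3p_0=\sqrt3$. By Lemma A2(i),(ii), for bounded $\Omega$,

$$\int_{t_+}^\infty G(t_+,\eta)\,e^{-\Omega(\eta-t_+)/\delta^{2/3}}d\eta=\frac{\sqrt3+o(1)}{|P'(t_+)|}. \tag{10}$$

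If $t_+$ is replaced by any $\xi\in J_+$, the same integral is $O(1/|P'(\xi)|)$. So $\mathcal A_1$ has mass $O(\delta^{-1/3}|J_\pm|)=o(1)$, even with the weight $e^{L\ell/\delta^{2/3}}$.

From $\delta P''=aP'-Y'$ we obtain, for $\eta\in\Sigma_+$,

$$\frac1\delta\int_{t_-'}^\eta G(\xi,\eta)Y'(\xi)\,d\xi=-P'(\eta)+G(t_-',\eta)P'(t_-'). \tag{11}$$

The last term has absolute integral $o(1)$ over $\Sigma_+$ and is exponentially small at $t_+$. Hence, for every continuous $\varphi$,

$$\int_{\text{arcs in }\Sigma_+}\varphi(P(\eta))\,Y'(\xi)\,d\mu\to\int_{p_0}^{2p_0}\varphi(p)\,dp .$$

Since $Y'\ge c$, these arcs have bounded mass, and those with $P(\eta)\le p_0+d$ have mass $O(d)+o(1)$. Along each of the others $a\le-c_d<0$. This proves that $\ell/\delta$ is tight. Consequently $Y'(\xi)-g(P(\eta))\to0$ in measure. The same argument applies to $\Sigma_-$, and (ii) follows.

The integral over $\mathcal A_+$ is the product of (10) and

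$$\frac1\delta\int_{\Sigma_+}G(\xi,t_+)\,e^{-\Omega(t_+-\xi)/\delta^{2/3}}d\xi .$$

By Lemma A2(iii) and (11) at $\eta=t_+$, this factor equals

$$\frac{|P'(t_+)|}{g_+}\big(R(\Omega/h_+)+o(1)\big),$$

uniformly on bounded sets and on the imaginary axis. This gives (iii) for bounded $\Omega$. For large imaginary $\Omega$, the left side of (10) is still $O(1/|P'(t_+)|)$, while $R(\Omega/h_+)\to0$. So (iii) holds there too.

The bound in (i) follows from (iii) on $\mathcal A_\pm$, and from (ii) and Lemma A2(iii) on $\mathcal A_0$. ∎

### 5.5. *Proof of Proposition 1*

Regard $K$ and $\theta=\delta^{1/3}\Omega$ in (5) as independent parameters. Let $K$ be bounded. Let $\Omega$ be either bounded, or imaginary with $\theta\to0$.

Expand $e^T\mathcal M$ in the Picard series with respect to the off-diagonal entries of (5). A term of the trace is a closed path that is in the state $p$ on $n$ disjoint arcs of the circle and in the state $w$ elsewhere. The path that stays in the state $p$ throughout contributes $o(1)$, by Lemma A2(ii). Thus

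$$e^T\operatorname{tr}\mathcal M=o(1)+\sum_{n\ge0}\frac{(-K)^n}{n!}\int_{\text{disjoint arcs}}\ \prod_{i=1}^n e^{(1-\theta/\delta)\ell_i}\,d\mu^{\otimes n}, \tag{12}$$

where all $\ell_i<T$. By Lemma A3(i), $\mu$ has bounded mass and the weight $e^{(1-\theta/\delta)\ell}$ is bounded in $L^2(\mu)$. So the series converges uniformly, and in each term a set of measure $o(1)$ may be neglected.

We may therefore discard $\mathcal A_1$ and all arcs longer than $\delta^{1/2}$. The remaining arcs of $\mathcal A_+$ do not meet those of $\mathcal A_-$. The limit measure in Lemma A3(ii) has no atoms, so the remaining arcs of $\mathcal A_0$ that meet a given short arc have mass $o(1)$, uniformly.

Hence disjointness may be replaced by the condition that each of $\mathcal A_+,\mathcal A_-$ contributes at most one arc. The series then factorizes. On $\mathcal A_0$ the weight tends to $1$ in measure, since $\ell/\delta$ is tight and $\theta\to0$. We obtain

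$$e^T\operatorname{tr}\mathcal M=e^{-KI}\prod_\pm\Big(1-\frac{\sqrt3K}{g_\pm}R(\Omega/h_\pm)\Big)+o(1).$$

Also $\det\mathcal M\to0$, by Liouville's formula and Lemma A2(ii).

Now put $K=k_1-\beta+s-\theta$. At $(s,\Omega)=(0,0)$, system (5) has the periodic solution $(P',Y'/(k_1-\beta))$, so $\operatorname{tr}\mathcal M\to1$ there. This determines the limit of $e^T$ and gives

$$\operatorname{tr}\mathcal M=F(s,\Omega)+o(1).$$

The value $\lambda=i\omega$ corresponds to $s=\beta\omega^2$ and $\Omega=iv$. For $s\le s_0$ we have $|\theta|=2\sqrt{\beta s}\to0$. This proves (6).

On a fixed complex neighborhood of $(0,0)$, the larger eigenvalue $\rho(s,\Omega)$ of $\mathcal M$ is analytic and tends uniformly to $F$. It is real for real arguments, and $\rho(0,0)=1$ exactly. So $\ln|\rho(s,iv)|$ is even in $v$, and by Cauchy's estimates it has the form (7), with limiting coefficients $\partial_s\ln F(0,0)$ and $\frac12\partial_\Omega^2\ln F(0,0)$. These equal $A$ and $B$, because $\mathbb EX=2z/3$ and $\mathbb EX^2=8z^2/15$ by (17) below. ∎

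### 5.6. *Proof of Proposition 2*

By conjugation we may take $\omega\ge0$. Eliminating $p$ from (5) gives

$$\delta w''+(\alpha+\theta)w'+(\alpha+S)w=0,\qquad \alpha=\delta-a,\quad S=k_1-\varepsilon+s. \tag{13}$$

Here $\theta$ is imaginary and $|\theta|^2=4\beta s\le4\varepsilon S$. Put

$$\kappa=\min(S,1/\varepsilon),\qquad E=\delta|w'|^2+S|w|^2 .$$

We may assume that $\kappa$ is large. Note that $\kappa\delta\le1$ and $\kappa^2\delta\le S$. Fix a small $d>0$ and call the intervals $[t_\pm-d,t_\pm+d]$ the *windows*.

*Step 1: decay outside the windows.* There $\alpha\ge0$, and

$$E'=-2\alpha|w'|^2-2\alpha\operatorname{Re}(\bar ww')\le-\alpha|w'|^2+\alpha|w|^2 .$$

So $E$ grows by at most a bounded factor. Equation (13) also gives

$$\big(\delta\operatorname{Re}\bar ww'\big)'\le\Big(\delta+\frac{|\alpha+\theta|^2}{2S}\Big)|w'|^2-\frac S2|w|^2=O(1/\kappa)|w'|^2-\frac S2|w|^2 .$$

For a small constant $c$, the function $E+c\kappa\delta\operatorname{Re}\bar ww'$ is comparable to $E$. Where $\alpha\ge1$, its derivative is at most $-c'\kappa E$. Each slow interval contains a segment with $\alpha\ge1$ that lies outside the windows and has length bounded below independently of small $d$. So between two windows $\sqrt E$ is multiplied by $O(e^{-c_0\kappa})$, with $c_0>0$ independent of $d$.

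*Step 2: variables for the windows.* We construct linear coordinates $(u,j)$ such that

$$|u|'\le c_1\kappa|u|+c_1|j|,\qquad \delta|j|'\le(a+c_1\kappa\delta)|j|+c_1\kappa|u|, \tag{14}$$

$$|u|+\delta|j|\lesssim\sqrt{E/S}\lesssim|u|+|j|/\kappa, \tag{15}$$

with constants independent of $d$.

If $S\le1/\varepsilon$, take $(u,j)=(w,p)$. Then $\kappa=S$, $\delta S\le1$ and $|K|=|S+\delta-\theta|\lesssim\kappa$. Both claims follow from (5).

If $S>1/\varepsilon$, let $\chi_-<0<\chi_+$ be the roots of $\delta\chi^2+2\beta\omega\chi=S$. Put

$$\Theta=\delta(\chi_+-\chi_-)=2\sqrt{\beta s+\delta S},\qquad \nu=\frac{1+i\chi_+}{i\Theta}.$$

Since $S/2\le s\le S$, we have $2\varepsilon S\le\Theta^2\le4\varepsilon S$. Also $\chi_+\le2S/\Theta$, so $|\nu|\le2\kappa$. Define $u,j$ by

$$w=u+\delta j,\qquad w'=i\chi_+u+i\chi_-\delta j .$$

Variation of constants in (13) gives

$$u'=i\chi_+u-\alpha\nu u-\alpha(\delta\nu-1)j,\qquad \delta j'=i\chi_-\delta j+\alpha\nu u+\alpha(\delta\nu-1)j .$$

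This implies (14). The left half of (15) follows from $|u|+\delta|j|\le|w|+2\delta|w'|/\Theta$ and $\Theta\ge2\sqrt{\delta S}$. The right half follows from $\delta\chi_+^2\le S$ and $\delta|\chi_-|\le\Theta\le2\sqrt{\varepsilon S}$.

*Step 3: growth in a window.* Let $[\eta_1,\eta_2]$ be the window around $t_+$. On its first and last quarters $a$ is negative and bounded away from zero. By Lemma A2(ii), throughout the window

$$G(\eta_1,\eta)\le e^{-c_d(\eta-\eta_1)/\delta},\qquad G(\xi,\eta_2)\le e^{-c_d(\eta_2-\xi)/\delta}. \tag{16}$$

By (14), $e^{-c_1\kappa(\eta-\eta_1)}(|u|,|j|)$ is bounded by the solution, with the same initial values, of the cooperative system

$$\hat u'=c_1\hat j,\qquad \delta\hat j'=a\hat j+c_1\kappa\hat u .$$

Expand this solution as in (12). A disjoint family contains at most one arc of $\mathcal A_+$. By Lemma A3, the other arcs inside the window have mass at most $m(d)+o(1)$, where $m(d)\to0$ as $d\to0$. So the sum over disjoint families inside the window is at most

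$$\mathcal Z=\big(1+c_1^2\kappa\,\mu(\mathcal A_+)\big)\,e^{c_1^2\kappa(m(d)+o(1))}.$$

An initial stay in the state $j$ is controlled by (16). Hence, with constants depending on $d$,

$$\hat u(\eta_2)\lesssim_d\mathcal Z\,\big(\hat u(\eta_1)+\delta\hat j(\eta_1)\big).$$

Since $\hat u$ increases, (16) also gives $\hat j(\eta_2)\lesssim_d\delta\hat j(\eta_1)+\kappa\hat u(\eta_2)$. By (15), the window multiplies $\sqrt E$ by $O_d(\mathcal Ze^{2c_1\kappa d})$. The other window is treated in the same way.

Choose $d$ so that $2c_1d+c_1^2m(d)<c_0/2$. For small $\varepsilon$, one period then multiplies $\sqrt E$ by $O_d(\kappa^2e^{-c_0\kappa})$. This is at most $1/2$ once $\kappa$ is large. ∎

### 5.7. *The distribution of the delay*

Let $\phi$ be the density of $X$. The Airy equation gives

$$\phi'''=4(x-z)\phi'+2\phi,\qquad \phi(0)=\phi'(0)=0,\quad \phi''(0)=2.$$

Taking Laplace transforms, we get

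$$4\Omega R'+(2+4z\Omega+\Omega^3)R=2 .$$

In particular, the moments $m_n=\mathbb EX^n$ satisfy $m_0=1$ and the known recursion (see Goodmanson (2000))

$$(4n+2)m_n=4nz\,m_{n-1}+n(n-1)(n-2)\,m_{n-3}. \tag{17}$$

For real $t$ and $M>1$, put

$$\Phi_M(t)=1-\frac{|MR(it)-1|^2}{(M-1)^2},\qquad f_1(y)=1-\frac{\sin y}y,\qquad f_2(y)=2+\cos y-\frac{3\sin y}y .$$

Write $V(t)=\mathbb Ef_1(tX)$ and $W(t)=\mathbb Ef_2(tX)$.

**Lemma A4.** *We have $1-|R(it)|^2=V(t)$ and*

$$\Phi_M=\frac{M}{(M-1)^2}\big[(M-6)V+2W\big]. \tag{18}$$

*In particular, $\Phi_M(t)>0$ for $M\ge6$ and $t\neq0$.*

*Proof.* For $\Omega=it$ the number $4z\Omega+\Omega^3$ is imaginary. Multiply the equation for $R$ by $\bar R$ and take real parts. This gives

$$\frac{d}{dt}\big(t|R(it)|^2\big)=\operatorname{Re}R(it)=\mathbb E\cos tX .$$

Integration proves the first identity. Then $1-\operatorname{Re}R(it)=3V-W$, and (18) follows.

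The positivity of $f_2(y)$ for $y>0$ is the Cusa–Huygens inequality. It holds because $y-3\sin y/(2+\cos y)$ has derivative $(1-\cos y)^2/(2+\cos y)^2$. ∎

Theorem 3 needs a quantitative version.

**Lemma A5.** *Let $6\le N\le9$ and $B_N=\dfrac{m_2N(N-6)}{6(N-1)^2}$. For all $M\ge N$ and all real $t$,*

$$\Phi_M(t)\ge\min(B_Nt^2,\ 0.055).$$

*Proof.* The quantity $|MR-1|/(M-1)=|R+(R-1)/(M-1)|$ is convex in $1/(M-1)$. So $\Phi_M\ge\min(\Phi_N,V)$, and it suffices to bound these two functions for $t\ge0$.

From (17) and $2.3381<z<2.3382$,

$$2.91<m_2<2.92,\qquad 15.1<m_4<15.2,\qquad m_6<115.5 .$$

We also have

$$f_1(y)\ge\pi_1(y):=\frac{y^2}6-\frac{y^4}{120},\qquad f_2(y)\ge\pi_2(y):=\frac{y^4}{60}-\frac{y^6}{1260}.$$

Indeed, for $y^2\le21$ the omitted Taylor terms alternate and decrease, and for $y^2\ge21$ the polynomials are nonpositive. The moment bounds give $\mathbb E\pi_1(X)>0.358$ and $\mathbb E\pi_2(X)>0.16$.

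*The case $t\ge1$.* The function $f_1$ increases on $[0,\pi]$ and exceeds $0.68$ afterwards, while $\max\pi_1=5/6$. Next, $f_2'(y)=y\,j_2(y)$, where the spherical Bessel function $j_2$ is positive on $(0,5]$. For $y\ge5$ we have $f_2(y)\ge2-\sqrt{1+9/y^2}>0.83$, while $\max\pi_2=49/45$.

It follows that $f_i(ty)\ge\frac34\pi_i(y)$ for all $y\ge0$ and $i=1,2$. So $V>1/4$ and $W>0.12$. By (18),

$$\Phi_N\ge\frac{N\,[(N-6)/4+0.24]}{(N-1)^2}>0.055 .$$

*The case $t\le1$.* Here $V\ge0.358\,t^2\ge B_Nt^2$, since $B_N<0.21$. By (18),

$$\Phi_N\ge B_Nt^2+\frac{Nt^4}{(N-1)^2}\Big[\frac{(10-N)m_4}{120}-\frac{t^2m_6}{630}\Big].$$

The bracket is nonnegative if $N\le8$ or $t^2\le2/3$. In the remaining case, (18) gives

$$\Phi_N\ge\tfrac{16}{49}V\ge\tfrac{16}{49}\cdot0.358\cdot\tfrac23>0.055.\qquad∎$$

### 5.8. *End of the proofs*

Take $s_0$ from Proposition 2. By Lemma A1 and the two propositions, stability follows from two facts about the relevant pairs $(s,v)$ with $s\le s_0$:

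(a) $As-Bv^2\le-c(s+v^2)$;

(b) outside any fixed neighborhood of $(0,0)$, $|F(s,iv)|$ stays below a constant less than $1$.

Instability follows from (7), with small $\omega\ne0$, if $As-Bv^2\ge c(s+v^2)$.

*The sign of $A$.* Put $g_0(p)=p^3+(k_1-1)p$ and $g_1=g_0(2p_0)$. On $[p_0,2p_0]$ the function $g_0$ increases and exceeds $|k_2|$. We have

$$H_++H_-=\frac{2\sqrt3\,g_1}{g_1^2-k_2^2},\qquad I=\int_{p_0}^{2p_0}\frac{2g_0\,dp}{g_0^2-k_2^2}.$$

Therefore

$$q(k_1)\le\frac I{H_++H_-}\le\frac{q(k_1)}{1-k_2^2/g_0(p_0)^2}, \tag{19}$$

where

$$q(k_1)=\frac1{\sqrt3}\int_{p_0}^{2p_0}\frac{g_1}{g_0(p)}\,dp=\frac{3k_1+1}{9(k_1-1)}\ln\frac{12k_1-8}{3k_1+1}.$$

The integrand decreases in $k_1$, so $q$ is strictly decreasing. Direct evaluation gives

$$q(1)=1,\qquad q(4/3)=0.7833\ldots,\qquad q(3/2)=0.7306\ldots$$

Note also that $N_\pm-6$ has the sign of $4-3k_1\pm6\sqrt3k_2$.

*Proof of Theorem 1.* Here $A<0$ by (19), and $B>0$ because $N_\pm>6$. This gives (a). By Lemma A4,

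$$|F(s,iv)|\le e^{-sI}\prod_\pm\Big(\sqrt{1-\Phi_{N_\pm}(v/h_\pm)}+sH_\pm\Big)\le e^{As}.$$

The middle expression is continuous on the compact set $[0,s_0]\times[-\infty,\infty]$. It is less than $1$ except at $(0,0)$. This gives (b). ∎

*Proof of Theorem 2.* Here $N_\pm<6$, so $B<0$. Moreover

$$\frac{|k_2|}{g_0(p_0)}<\frac{3k_1-4}{6k_1-4}.$$

The right side is at most $1/10$ for $4/3<k_1\le3/2$, and is below $1/2$ for $k_1>3/2$. By (19), $I/(H_++H_-)$ is below $0.79/0.99$ in the first case and below $0.74/0.75$ in the second. So $A>0$, and $As-Bv^2\ge c(s+v^2)$ for every speed. ∎

*Proof of Theorem 3.* Now $N_\pm=N=9k_1/(3k_1-2)\in(6,9)$. Write $H_\pm=H$ and $h_\pm=h=(k_1-2/3)^{1/3}$. We have $I=2qH$ with $0.783<q<1$. This gives the stated formulas for $A$ and $B$, and shows that both are positive.

If $C^2/C_*^2=1+b\sqrt\varepsilon$, then $\delta=\beta b\sqrt\varepsilon$, and so

$$\frac{v^2}s=\frac{4}{b^{2/3}(1+b\sqrt\varepsilon)^{1/3}},\qquad\text{while}\qquad \frac AB=\frac4{b_*^{2/3}}.$$

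For $b\ge b_2$ we have $v^2/s\le4b_2^{-2/3}<A/B$, which proves (ii).

For $b\le b_1$ and small $\varepsilon$ we have $v^2/s\ge\gamma$ for a fixed $\gamma>A/B$, which gives (a). With $M=N(1+s/k_1)$,

$$|F(s,iv)|=e^{-2qHs}(1+Hs)^2\,\big(1-\Phi_M(v/h)\big).$$

The factor $e^{-2qHs}(1+Hs)^2$ is at most $e^{As}$. Its maximum over $s\ge0$ is $q^{-2}e^{-2(1-q)}<1/0.946$. Since $B_N(v/h)^2=Bv^2$, Lemma A5 yields

$$|F(s,iv)|\le\max\big(e^{As-Bv^2},\ 0.945/0.946\big).$$

Together with (a) this gives (b), and (i) follows. ∎

*Proof of Theorem 4.* For $C\ge b_0C_*$ we have $\delta\ge(1-b_0^{-2})\varepsilon$, so $v^2/s=O(\varepsilon^{1/3})$. Thus $As-Bv^2=(A+o(1))(s+v^2)$. This gives instability if $A>0$, and (a) if $A<0$. In the latter case, for $s\le s_0$,

$$|F(s,iv)|=F(s,0)+o(1)\le e^{As}+o(1),$$

which gives (b) for small $\varepsilon$. ∎
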